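\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm}
\usepackage{algorithmic}

\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Multiplicative Updates Find All the Roots\\ of a Real-Rooted Polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $f$ be a polynomial of degree $n$ whose roots are real and positive. Splitting $f$ into linear factors is a nonconvex factorization problem with nonnegativity constraints. We prove that the multiplicative updates of Lee and Seung for the Kullback--Leibler divergence, applied simultaneously to the $n$ factors, solve it globally: from \emph{every} initial point with distinct positive entries, they converge to the $n$ roots of $f$. Equivalently, the population EM algorithm for a sum of $n$ independent Bernoulli variables recovers all the parameters, for any $n$ and without any separation condition. The convergence is linear if the roots are simple. Otherwise the error after $t$ steps is $O(t^{-1/2})$, whatever the multiplicities, and this exponent is sharp. The limit is stable under perturbations of the coefficients. The main tool is a rule of signs for the difference of two real-rooted polynomials, which also rules out spurious local minima with positive factors for every $\beta$-divergence.
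\end{abstract}

\section{Introduction}

Let $f(z)=\sum_{k=0}^n(-1)^k a_k z^{n-k}$, where $a_0=1$ and all the $a_k$ are positive. Denote by $e_k$ the $k$th elementary symmetric polynomial. A vector $x$ lists the roots of $f$ exactly when $e_k(x)=a_k$ for all $k$, that is, when
\begin{equation}\label{fact}
\sum_{k=0}^n a_k z^k=\prod_{i=1}^n(1+x_iz).
\end{equation}
Given a positive vector $x$, let $x_{-i}$ be $x$ without its $i$th entry, and consider the update
\begin{equation}\label{mu}
x_i^+=x_i\,\frac{p_i(x)}{q_i(x)},\quad
p_i(x)=\sum_{k=0}^n a_k\frac{e_{k-1}(x_{-i})}{e_k(x)},\quad
q_i(x)=\sum_{k=0}^n a_k\frac{e_{k}(x_{-i})}{e_k(x)} .
\end{equation}
This is the rule of Lee and Seung~\cite{LS99,LS01}. Indeed, let us fit $a$ by the coefficients of $\prod_i(u_i+v_iz)$ in Kullback--Leibler (KL) divergence, and set $x_i=v_i/u_i$. Their update of the $i$th factor multiplies $u_i$ by $q_i(x)$ and $v_i$ by $p_i(x)$, up to a common positive number. The update~\eqref{mu} has no parameter and uses no subtraction.

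Suppose that the roots of $f$ are real, say $r_1\ge\dots\ge r_n>0$. We will prove that the iterates $x^0,x^1,\dots$ of~\eqref{mu} satisfy
\[
x^0_1>x^0_2>\dots>x^0_n>0\quad\Longrightarrow\quad\lim_{t\to\infty}x^t=r
\]
(Theorem~\ref{global}). The condition on $x^0$ cannot be dropped, because equal entries remain equal. If the factors are updated one after the other, the roots are found from almost every initial point (Theorem~\ref{cyclic}). We will also determine the rate of convergence (Theorem~\ref{rate}) and the effect of errors in the coefficients (Theorem~\ref{noise}).

The difficulty is that~\eqref{mu} has spurious fixed points, at which several entries coincide. We show that at each of them two equal entries repel each other (Theorem~\ref{escape}). This follows from a rule of signs: the coefficients of the difference of two polynomials with negative roots can alternate only if their sorted roots alternate as well (Theorem~\ref{signs}).\\

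The question comes from the paper of Gillis~\cite{G18}. In order to understand the multiplicative updates used for nonnegative matrix factorization (NMF), he studied the scalar iteration $x\leftarrow x\,p(x)/q(x)$, where $f=p-q$. He proved that it moves monotonically towards a neighboring real root, provided that all the roots of $f$ lie in the right half-plane. The location of the roots therefore controls the global behavior of a scalar multiplicative update. It is natural to ask whether it can do the same for an actual factorization problem. For NMF in general, which is NP-hard~\cite{V09}, the usual guarantees only concern stationary points; see, e.g.,~\cite{L07}.

The update~\eqref{mu} is also the EM algorithm~\cite{DLR77} for the Poisson binomial distribution, the law of a sum of independent Bernoulli variables~\cite{TT}. Global results on EM have mainly been obtained for mixtures. Population EM converges globally for balanced mixtures of two Gaussians~\cite{XHM16,DTZ17}, but can be trapped with three components of fixed equal weights~\cite{J16}. The recent preprint~\cite{GM26} addresses univariate Gaussian mixtures with free weights. Our model is a convolution, and it has no weights to adjust. The closest work on its geometry is that of Kohn, Merkh, Mont\'ufar and Trager~\cite{KMMT22} on linear convolutional networks. They showed that, when a polynomial is fitted by a product, the stationary points that are not optimal have repeated roots, and that spurious local minima can occur. To our knowledge, it was not known that such minima are absent for positive linear factors when the target is real-rooted.

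The main contribution of this paper is thus a nonconvex factorization problem, with arbitrarily many factors, on which the multiplicative updates provably reach the global optimum. Section~\ref{not} fixes the notation and collects two elementary lemmas, Section~\ref{mainres} contains the theorems and their proofs, and Section~\ref{examp} works out a cubic.

\section{Assumptions and Notation}\label{not}

The numbers $a_k$ are always positive. For $n=1$, the update gives $x^+=a_1$, which is the root, so we take $n\ge2$. We will say explicitly when the following is needed.

\begin{assumption}\label{as}
The roots of $f$ are real and positive. They are denoted by $r_1\ge\dots\ge r_n$, with multiplicities.
\end{assumption}

Any real-rooted polynomial satisfies Assumption~\ref{as} after a translation of the variable. We call a vector \emph{sorted} if its entries are positive and nonincreasing. For a polynomial $H$ of degree at most $n$, we write $H_k$ for the coefficient of $z^k$, and we identify $H$ with $(H_0,\dots,H_n)$. Let
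\[
A(z)=\sum_{k=0}^n a_kz^k\quad\text{and}\quad E_x(z)=\prod_{i=1}^n(1+x_iz)=\sum_{k=0}^n e_k(x)z^k,
\]
so that $A=E_r$ under Assumption~\ref{as}. We write $E_{-i}$ and $E_{-ij}$ for $E_x$ without its $i$th factor, respectively without its $i$th and $j$th factors. An elementary symmetric polynomial whose index is out of range is zero. Define
\[
\alpha_k=\frac{a_k}{A(1)},\quad \beta_k(x)=\frac{e_k(x)}{E_x(1)},\quad
\pi_i=\frac{x_i}{1+x_i},\quad \theta_i=\log x_i .
\]
Then $\beta(x)$ is the law of a sum of independent Bernoulli variables with parameters $\pi_1,\dots,\pi_n$. The objective function, and the linear functional that will describe its derivatives, are
\[
\Phi(x)=\sum_{k=0}^n\alpha_k\log\frac{\alpha_k}{\beta_k(x)}
\quad\text{and}\quad
L_x(H)=\sum_{k=0}^n\frac{\alpha_k-\beta_k(x)}{e_k(x)}\,H_k .
\]
We have $\Phi(x)\ge0$, with equality if and only if~\eqref{fact} holds. We also have $L_x(E_x)=0$. In the next lemma, $\pi_i^+=x_i^+/(1+x_i^+)$, and part~(iv) is the usual EM inequality.

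\begin{lemma}\label{basic}
Let $x$ be positive, and let $\varphi_{ki}=x_ie_{k-1}(x_{-i})/e_k(x)$.
\begin{enumerate}[(i)]
\item $\pi_i^+=\sum_k\alpha_k\varphi_{ki}\in[\alpha_n,1-\alpha_0]$.
\item $\pi_i^+-\pi_i=x_iL_x(zE_{-i})=-\partial\Phi/\partial\theta_i$.
\item For $i\ne j$, we have $\pi_i^+-\pi_j^+=\lambda_{ij}(x)\,(\pi_i-\pi_j)$, where
\[
\lambda_{ij}(x)=1+(1+x_i)(1+x_j)\,L_x(zE_{-ij})>0 .
\]
\item If $x_i'\in\{x_i,x_i^+\}$ for all $i$, then $\Phi(x)-\Phi(x')\ge2\|\pi'-\pi\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $e_k(x)=e_k(x_{-i})+x_ie_{k-1}(x_{-i})$, we have $x_ip_i+q_i=A(1)$, hence $\pi_i^+=x_ip_i/A(1)$. This gives~(i), because $0\le\varphi_{ki}\le1$, $\varphi_{0i}=0$ and $\varphi_{ni}=1$. Part~(ii) follows from $\sum_k\beta_k\varphi_{ki}=\pi_i$ and $\partial\log\beta_k/\partial\theta_i=\varphi_{ki}-\pi_i$.

For~(iii), note that $x_iE_{-i}-x_jE_{-j}=(x_i-x_j)E_{-ij}$ and that $x_i-x_j=(1+x_i)(1+x_j)(\pi_i-\pi_j)$. By~(i), the identity holds with
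\[
\lambda_{ij}(x)=(1+x_i)(1+x_j)\sum_k\alpha_k\frac{(zE_{-ij})_k}{e_k(x)}>0 .
\]
This expression equals $1$ when $\alpha$ is replaced by $\beta(x)$, which gives the stated formula.

For~(iv), let $\mu_x(S)=\prod_{i\in S}\pi_i\prod_{i\notin S}(1-\pi_i)$ for $S\subset\{1,\dots,n\}$. Under the probability distribution $\nu(S)=\alpha_{|S|}\mu_x(S)/\beta_{|S|}(x)$, the event $i\in S$ has probability $\pi_i^+$, by~(i). Applying Jensen's inequality for each value of $|S|$, we get
\[
\Phi(x)-\Phi(x')\ge\sum_S\nu(S)\log\frac{\mu_{x'}(S)}{\mu_x(S)}
=\sum_i\Big(\pi_i^+\log\frac{\pi_i'}{\pi_i}+(1-\pi_i^+)\log\frac{1-\pi_i'}{1-\pi_i}\Big).
\]
The $i$th term is zero if $\pi_i'=\pi_i$. If $\pi_i'=\pi_i^+$, it is at least $2(\pi_i'-\pi_i)^2$ by Pinsker's inequality.
\end{proof}

For $\sigma\in\{-1,1\}$ and $m\ge0$, we say that a real vector has a \emph{$(\sigma,m)$-alternation} if it has a subsequence of $m$ nonzero entries with signs $\sigma,-\sigma,\sigma,\dots$. Its \emph{runs} are the maximal blocks of entries of the same sign, once the zero entries have been deleted. The next lemma is a form of the classical total positivity of polynomials with negative roots~\cite{K68}. We prove it because we need to keep track of the sign.

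\begin{lemma}\label{desc}
Let $0\le k_0<\dots<k_N\le n$, and let $F$ be a product of $n-N$ factors $1+yz$ with $y>0$. Let $Q\ne0$ be a real polynomial of degree at most $N$. If
\[
\sigma(-1)^j(FQ)_{k_j}\ge0\quad\text{for }0\le j\le N,
\]
then $\sigma Q(z)>0$ for all $z<0$. Moreover, $Q\mapsto\big((FQ)_{k_j}\big)_{j=0}^N$ is a bijection from the polynomials of degree at most $N$ onto $\mathbb R^{N+1}$.
\end{lemma}

\begin{proof}
Let $H=FQ$. Let $M$ be the number of sign changes in the sequence $((-1)^kH_k)$, and let $\tau$ be the sign of its first nonzero entry. By Descartes' rule of signs, $M\ge n-N+\rho$, where $\rho$ is the number of negative roots of $Q$.

Replace each zero among $H_0,\dots,H_n$ by a nonzero number, using the sign $\sigma(-1)^j$ at position $k_j$, and call the result $h$. The sequence $(h_k)$ has at least $N$ sign changes, and $((-1)^kh_k)$ has at least $M$. Each pair of consecutive positions is a sign change of exactly one of these two sequences, so their total is $n$. Hence $\rho=0$, and the two sequences have exactly $N$ and $M$ sign changes.

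It follows that $(h_k)$ does not change sign before position $k_0$, so that $h_0$ has sign $\sigma$. Likewise, $((-1)^kh_k)$ does not change sign before the first nonzero coefficient of $H$, so that $h_0$ has sign $\tau$. For small negative $z$, both $H(z)$ and $Q(z)$ have sign $\tau=\sigma$. Since $\rho=0$, this is the sign of $Q$ on the whole negative axis.

Finally, a nonzero $Q$ in the kernel of the linear map would satisfy the hypothesis with both values of $\sigma$, which is impossible.
\end{proof}

\section{Main result}\label{mainres}

We begin with the rule of signs. Comparisons of this kind go back to Hoeffding~\cite{H56}, who compared Poisson binomial and binomial laws. For sums of gamma variables whose sorted weights cross once, an analogous statement is due to Yu~\cite[Theorem~1]{Y17}. As in~\cite{Y17}, we deform the parameters while preserving the crossings. The extremal argument is in the spirit of Gale and Nikaido~\cite{GN65}.

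\begin{theorem}\label{signs}
Let $r,x\in\mathbb R^n$ be sorted, let $a,b>0$, and let $N\ge0$. If $aE_r-bE_x$ has a $(\sigma,N+1)$-alternation, then $r-x$ has a $(-\sigma,N)$-alternation.
\end{theorem}

\begin{proof}
We use induction on $N$, the case $N=0$ being empty. Let $N\ge1$, and let $k_0<\dots<k_N$ satisfy $\sigma(-1)^j(aE_r-bE_x)_{k_j}>0$. Suppose that $r-x$ has no $(-\sigma,N)$-alternation.

\smallskip\noindent\textit{An extremal counterexample.}
Let $Y$ be the set of pairs $(c,y)$ such that $c\ge0$, $y$ is sorted, each $y_i$ lies in the closed interval between $x_i$ and $r_i$, and
\begin{equation}\label{Y}
\sigma(-1)^j(cE_y-aE_r)_{k_j}\ge0\quad\text{for }0\le j\le N .
\end{equation}
The set $Y$ is closed and contains $(a,r)$. The coefficients of $E_y$ stay between two positive constants, so the conditions for $j=0,1$ keep $c$ bounded and bounded away from zero. We can therefore choose $(c,y)\in Y$ that minimizes $\sum_i|y_i-x_i|$.

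By~\eqref{Y}, the polynomial $cE_y-bE_x$ has a $(\sigma,N+1)$-alternation. In particular $y\ne x$. It also has alternations of length $N$ with both initial signs. By induction, $y-x$ has alternations of length $N-1$ with both initial signs. Hence $y-x$ has at least $N$ runs. On the other hand, the nonzero entries of $y-x$ have the same signs as those of $r-x$, so $y-x$ has no $(-\sigma,N)$-alternation. Therefore $y-x$ has exactly $N$ runs, and the $j$th one has sign $\sigma(-1)^{j-1}$.

\smallskip\noindent\textit{One movable entry in each run.}
For $1\le j\le N$, let $i_j$ be the last index of the $j$th run if this run is positive, and its first index if it is negative. Whenever the neighboring entry exists, we have respectively
\begin{equation}\label{room}
y_{i_j}>x_{i_j}\ge x_{i_j+1}\ge y_{i_j+1}
\qquad\text{or}\qquad
y_{i_j}<x_{i_j}\le x_{i_j-1}\le y_{i_j-1}.
\end{equation}
Take $\varepsilon>0$ smaller than every $|y_{i_j}-x_{i_j}|$ and than half of every positive difference between entries of $y$. Let $w_j=y_{i_j}+\sigma(-1)^j\varepsilon$, and let $J_j$ be the open interval between $y_{i_j}$ and $w_j$. It lies between $y_{i_j}$ and $x_{i_j}$. By~\eqref{room}, the intervals $J_j$ are pairwise disjoint, and $y$ remains sorted if each $y_{i_j}$ is replaced by a point of $J_j$.

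Let $G(z)=\prod_{l=1}^N(1+y_{i_l}z)$. The sign of $G(-1/w_j)$ is $(-1)^m$, where $m$ is the number of indices $l$ with $y_{i_l}>w_j$. By~\eqref{room}, $m=j$ if the $j$th run is positive, and $m=j-1$ if it is negative. In both cases, $G(-1/w_j)$ has sign $-\sigma$.

\smallskip\noindent\textit{Moving these entries.}
Let $F=E_y/G$. By Lemma~\ref{desc}, there is a polynomial $Q$ of degree at most $N$ with $(FQ)_{k_j}=\sigma(-1)^j$ for all $j$, and it has sign $\sigma$ on the negative axis. For small $t>0$, the polynomial $G+tQ$ has sign $\sigma$ at $-1/y_{i_j}$ and sign $-\sigma$ at $-1/w_j$. It thus vanishes at a point $-1/y'_{i_j}$ with $y'_{i_j}\in J_j$. These $N$ roots are distinct, so
\[
G+tQ=\kappa\prod_{j=1}^N(1+y'_{i_j}z),\qquad\kappa=1+tQ(0)>0 .
\]
Set $y'_i=y_i$ for the other indices. Then $c\kappa E_{y'}=cE_y+ctFQ$, so $(c\kappa,y')$ satisfies~\eqref{Y} and belongs to $Y$. But $\sum_i|y_i'-x_i|<\sum_i|y_i-x_i|$, a contradiction.
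\end{proof}

Theorem~\ref{signs} implies that an inexact factorization can always be improved, either by moving one entry towards its own root or by separating two equal entries.

\begin{theorem}\label{escape}
Let $f$ satisfy Assumption~\ref{as}. Let $x$ be sorted and let $b>0$, with $bE_x\ne A$. Let $L$ be a linear functional such that $L(E_x)=0$ and
\[
\operatorname{sign}L(z^k)=\operatorname{sign}\big(a_k-b\,e_k(x)\big)\quad\text{for }0\le k\le n .
\]
Then at least one of the following holds:
\begin{enumerate}[(a)]
\item $(r_i-x_i)\,L(zE_{-i})>0$ for some $i$;
\item $x_i=x_j$ and $L(zE_{-ij})>0$ for some $i\ne j$.
\end{enumerate}
In particular, this applies to $L=L_x$ for every sorted $x\ne r$.
\end{theorem}

\begin{proof}
The last statement is the case $b=A(1)/E_x(1)$. In general, $L\ne0$ and $L(E_x)=0$, so the numbers $L(z^k)$ take both signs. Hence $A-bE_x$ has $N+1$ runs with $N\ge1$. Let $k_0<\dots<k_N$ be their first indices, and let $\sigma$ be the sign of the first run. Theorem~\ref{signs} provides $i_1<\dots<i_N$ with
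\begin{equation}\label{alt}
\sigma(-1)^j(r_{i_j}-x_{i_j})>0\quad\text{for }1\le j\le N .
\end{equation}
Let $T$ be the set of indices $j$ such that $x_{i_j}=x_{i_{j+1}}$. Since $r$ is sorted, \eqref{alt} forces $\sigma(-1)^j=1$ for $j\in T$. In particular, no three of the $x_{i_j}$ are equal. Put $G=\prod_j(1+x_{i_j}z)$ and $F=E_x/G$.

\smallskip\noindent\textit{A polynomial on which $L$ is positive.}
By Lemma~\ref{desc}, there is $H=FQ$ with $\deg Q\le N$, $H_{k_0}=\sigma$ and $H_{k_1}=\dots=H_{k_N}=0$, and $Q$ has sign $\sigma$ on the negative axis. Set $k_{N+1}=n+1$. We claim that
\[
\sigma(-1)^jH_k>0\quad\text{whenever }0\le j\le N\text{ and }k_j<k<k_{j+1}.
\]
Otherwise, Lemma~\ref{desc} would apply with the sign $-\sigma$ to the positions $k_1,\dots,k_j,k,k_{j+1},\dots,k_N$, and $Q$ would have sign $-\sigma$ on the negative axis. Thus every term of $L(H)=\sum_kH_kL(z^k)$ is nonnegative, and the term $k=k_0$ is positive. Hence $L(H)>0$.

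\smallskip\noindent\textit{Partial fractions.}
The function $Q/G$ is bounded at infinity, and its poles have order at most two. Expanding it in partial fractions and multiplying by $E_x$, we obtain
\begin{equation}\label{pf}
H=c_0E_x+\sum_{j=1}^Nc_j\,zE_{-i_j}+\sum_{j\in T}d_j\,zE_{-i_ji_{j+1}} .
\end{equation}
Divide~\eqref{pf} by $F$ and evaluate at $z=-1/x_{i_j}$. If $x_{i_j}$ differs from all the other $x_{i_l}$, only the term with $c_j$ survives, and the number multiplying $c_j$ has sign $(-1)^j$. Hence $c_j$ has sign $\sigma(-1)^j$, which is the sign of $r_{i_j}-x_{i_j}$. If $j\in T$, only the term with $d_j$ survives, and in the same way $d_j$ has sign $\sigma(-1)^j=1$.

Suppose that~(a) fails. Then $c_jL(zE_{-i_j})\le0$ whenever $x_{i_j}$ differs from the other $x_{i_l}$. For $j\in T$, we have $E_{-i_j}=E_{-i_{j+1}}$, while $r_{i_j}-x_{i_j}$ and $r_{i_{j+1}}-x_{i_{j+1}}$ have opposite signs. Hence $L(zE_{-i_j})=L(zE_{-i_{j+1}})=0$. Applying $L$ to~\eqref{pf} now gives $\sum_{j\in T}d_jL(zE_{-i_ji_{j+1}})>0$, which implies~(b).
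\end{proof}

Theorem~\ref{escape} only uses the signs of the residuals, so it is not specific to the KL divergence. The following corollary covers least squares and all $\beta$-divergences, with arbitrary positive weights.

\begin{corollary}\label{saddle}
Let $f$ satisfy Assumption~\ref{as}. For $b>0$ and positive $x$, let $\ell(b,x)=\sum_kg_k(b\,e_k(x))$, where $g_k$ is of class $C^2$ and $g_k'(y)$ has the sign of $y-a_k$. At every stationary point of $\ell$ with $bE_x\ne A$, the Hessian has a negative eigenvalue. The same holds for $\Phi$ at every stationary point that is not a permutation of $r$.
\end{corollary}

\begin{proof}
By symmetry, we may assume that $x$ is sorted. Let $L(z^k)=-b\,g_k'(b\,e_k(x))$ in the case of $\ell$, and let $L=L_x$ in the case of $\Phi$. In both cases, $-L$ is the derivative of the objective with respect to the coefficients of $E_x$. At a stationary point, $L(E_x)=0$ and $L(zE_{-i})=0$ for all $i$, so~(b) holds for some pair $i,j$.

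Replacing $x_i$ and $x_j$ by $x_i+t$ and $x_j-t$ adds $-t^2z^2E_{-ij}$ to $E_x$. Since $zE_{-i}=zE_{-ij}+x_jz^2E_{-ij}$, the objective changes by
\[
t^2L(z^2E_{-ij})+O(t^4)=-\frac{t^2}{x_j}\,L(zE_{-ij})+O(t^4).\qedhere
\]
\end{proof}

Let us now turn to the iteration, which is stated as Algorithm~\ref{alg}. One step costs $O(n^2)$ operations: a forward pass computes the partial products of the factors $1+x_iz$, and a backward pass through the same recursion gives all the $p_i$ and $q_i$. By Theorem~\ref{escape} and Lemma~\ref{basic}(ii), as long as $x\neq r$ is sorted with distinct entries, at least one entry moves in the direction of its own root. This takes the place of the monotonicity proved in~\cite{G18}.

\begin{algorithm}[ht!]
\caption{Multiplicative updates for all the roots of a polynomial}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The positive numbers $a_0=1,a_1,\dots,a_n$, and $x^0_1>\dots>x^0_n>0$.
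\ENSURE A sequence $x^t$, which converges to $r$ under Assumption~\ref{as}. \medskip
\FOR{$t=0,1,2,\dots$}
\STATE $x_i^{t+1}=x_i^t\,p_i(x^t)/q_i(x^t)$ for $1\le i\le n$, with $p_i$ and $q_i$ as in~\eqref{mu}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{global}
For any positive coefficients $a_k$, the iterates of Algorithm~\ref{alg} satisfy $x_1^t>\dots>x_n^t>0$, and they converge to a sorted vector $x$ such that
\begin{equation}\label{soc}
L_x(zE_{-i})=0\ \text{ for all }i,\qquad L_x(zE_{-ij})\le0\ \text{ for all }i\ne j .
\end{equation}
If $f$ satisfies Assumption~\ref{as}, then $x=r$.
\end{theorem}

\begin{proof}
The order of the entries is preserved by Lemma~\ref{basic}(iii). Let us regard $\Phi$ as a real analytic function of $\theta\in\mathbb R^n$. By Lemma~\ref{basic}(i), the points $\theta^t$ with $t\ge1$ lie in a compact box, on which $\theta\mapsto\pi$ is bi-Lipschitz. By parts~(iv) and~(ii) of that lemma, there are $c,C>0$ such that, for $t\ge1$,
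\begin{equation}\label{descent}
\Phi(\theta^t)-\Phi(\theta^{t+1})\ge c\|\theta^{t+1}-\theta^t\|^2
\quad\text{and}\quad
\|\nabla\Phi(\theta^t)\|\le C\|\theta^{t+1}-\theta^t\| .
\end{equation}
A bounded sequence that satisfies~\eqref{descent} for a real analytic function converges~\cite[Theorem~3.2]{AMA05}. By the second inequality, its limit is stationary. This gives the first condition in~\eqref{soc}.

For $i<j$, the gap $\pi_i^t-\pi_j^t$ lies in $(0,1)$. At step $t$ it is multiplied by $\lambda_{ij}(x^t)$, which tends to $\lambda_{ij}(x)$. If this limit were larger than $1$, the gap would tend to infinity. Hence $\lambda_{ij}(x)\le1$, which is the second condition in~\eqref{soc}.

The conditions~\eqref{soc} exclude both alternatives of Theorem~\ref{escape}. Under Assumption~\ref{as}, we conclude that $x=r$.
\end{proof}

In NMF, it is customary to update the factors in turn. The conclusion then holds outside a null set of initial points.

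\begin{theorem}\label{cyclic}
Let $f$ satisfy Assumption~\ref{as}. Apply~\eqref{mu} cyclically to $i=1,\dots,n$, always using the most recent values of the other entries. For almost every positive initial point, the iterates converge to a permutation of $r$.
\end{theorem}

\begin{proof}
In the variables $\theta$, one cycle is a smooth map $S=S_n\circ\dots\circ S_1$ from $\mathbb R^n$ to itself, where $S_i$ only changes $\theta_i$. After one cycle, the iterates lie in the same box as before. The first inequality in~\eqref{descent} holds for $\theta^{t+1}=S(\theta^t)$ by Lemma~\ref{basic}(iv). So does the second, because the $i$th displacement is comparable to $\partial\Phi/\partial\theta_i$ at an intermediate point of the cycle, and $\nabla\Phi$ is Lipschitz on the box. Every orbit therefore converges to a stationary point of $\Phi$.

If a $C^1$ map has an invertible derivative everywhere, then the initial points whose orbit converges to a fixed point with an eigenvalue of modulus larger than $1$ form a null set~\cite[Theorem~2]{LPPSJR19}. Since $n\ge2$, we have
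\begin{equation}\label{diag}
\frac{\partial\pi_i^+}{\partial\theta_i}=\sum_k\alpha_k\varphi_{ki}(1-\varphi_{ki})>0,
\end{equation}
so each $S_i$, and hence $S$, has an invertible derivative everywhere. It remains to find such an eigenvalue at each stationary point that is not a permutation of $r$.

At such a point, let $K$ be the Hessian of $\Phi$ with respect to $\theta$, let $\omega(u)=u^TKu$, and let $D_i=\pi_i(1-\pi_i)$. By Lemma~\ref{basic}(ii), the derivative $S_i'$ adds $\Delta=-(Ku)_i/D_i$ to the $i$th entry of $u$. By~\eqref{diag}, $K_{ii}\le D_i$, so $\omega$ changes by $(K_{ii}-2D_i)\Delta^2\le-D_i\Delta^2$. As in the first paragraph, $\|Ku\|$ is at most a constant times $\|S'u-u\|$. Hence there are positive constants such that, for all $u$,
\[
\omega(u)-\omega(S'u)\ge c_1\|S'u-u\|^2\ge c_2\|Ku\|^2\ge c_3|\omega(u)| .
\]
Corollary~\ref{saddle} gives $u$ with $\omega(u)<0$. Then $|\omega((S')^tu)|\ge(1+c_3)^t|\omega(u)|$ for all $t$, so the spectral radius of $S'$ is larger than $1$.
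\end{proof}

To obtain rates, we need to describe $\Phi$ near $r$. Group the indices into clusters $I$ according to the value of $r_i$. Let $\xi=x-r$, and let $s=s(x)\in\mathbb R^n$ have the entries
\[
s_{I,k}=\sum_{i\in I}\xi_i^k,\qquad 1\le k\le|I| .
\]
Define also $v_i=\frac12\big(\xi_i+s_{I,1}/|I|\big)$ for $i\in I$. Then $\|v\|\le\|\xi\|$. We have $\|\xi\|^2=O(\|s\|)$ near $r$, and $s=\xi$ when all the roots are simple. We denote by $\partial_v$ the derivative with respect to $x$ in the direction $v$.

\begin{lemma}\label{local}
Let $f$ satisfy Assumption~\ref{as}. There is a polynomial map $\Psi$, with $\Psi'(0)$ invertible, such that $(e_1(x),\dots,e_n(x))=\Psi(s(x))$. Moreover, there are $c,C>0$ such that, in a neighborhood of $r$,
\[
c\|s\|^2\le\Phi(x)\le C\|s\|^2,\qquad\|\partial_vs\|\le2\|s\|,\qquad\partial_v\Phi(x)\ge\Phi(x).
\]
\end{lemma}

\begin{proof}
By Newton's identities, the coefficients of the monic polynomial $\prod_{i\in I}(z-x_i)$ are obtained from $(s_{I,k})_k$ by a polynomial change of variables with a polynomial inverse. At $x=r$, these monic polynomials are pairwise coprime, so the map sending them to their product has an invertible derivative. This gives $\Psi$.

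It follows that $\Phi(x)=\psi(s(x))$, where $\psi$ is analytic near $0$. It has a nondegenerate minimum $\psi(0)=0$, because the KL divergence has one at $\beta=\alpha$. This proves the bounds on $\Phi$. Next,
\[
\partial_vs_{I,1}=s_{I,1}\qquad\text{and}\qquad\partial_vs_{I,2}=s_{I,2}+s_{I,1}^2/|I| .
\]
For $k\ge3$, both $s_{I,k}$ and $\partial_vs_{I,k}$ are $O(\|\xi\|^3)=O(\|s\|^{3/2})$. Therefore $\partial_vs=s+O(\|s\|^{3/2})$, and
\[
\partial_v\Phi=\langle\nabla\psi(s),s\rangle+O(\|s\|^{5/2})=2\Phi+O(\|s\|^{5/2}).
\]
The last two inequalities of the lemma follow.
\end{proof}

\begin{theorem}\label{rate}
Let $f$ satisfy Assumption~\ref{as}. If its roots are simple, Algorithm~\ref{alg} converges linearly. If $f$ has a multiple root, then
\[
\Phi(x^t)=O(t^{-2})\qquad\text{and}\qquad\|x^t-r\|=O(t^{-1/2}),
\]
and neither exponent can be improved, for any initial point with distinct entries.
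\end{theorem}

\begin{proof}
Write $\Phi_t=\Phi(x^t)$. By Theorem~\ref{global}, Lemma~\ref{local} applies for large $t$. Together with~\eqref{descent} and $\|v\|\le\|\xi\|$, it gives a constant $c>0$ such that
\begin{equation}\label{rec}
\|\xi^t\|^2\,(\Phi_t-\Phi_{t+1})\ge c\,\Phi_t^2 .
\end{equation}
If the roots are simple, then $\|\xi^t\|^2=O(\Phi_t)$, so $\Phi_t$ and $\|\xi^t\|$ tend to zero geometrically.

Suppose that $r_i=r_j$ for some $i<j$. Then $\Phi_t>0$ for all $t$, since $x^t$ has distinct entries. As $\|\xi^t\|^2=O(\Phi_t^{1/2})$, \eqref{rec} gives $\Phi_t-\Phi_{t+1}\ge c'\Phi_t^{3/2}$, hence $\Phi_{t+1}^{-1/2}\ge\Phi_t^{-1/2}+c'/2$. Both upper bounds follow.

For the optimality, note that the gap $\pi_i^t-\pi_j^t$ tends to zero, so the product of the positive numbers $\lambda_{ij}(x^t)$ tends to zero. By Lemma~\ref{basic}(iii) and Pinsker's inequality, $\lambda_{ij}(x^t)=1+O(\Phi_t^{1/2})$. Hence $\sum_t\Phi_t^{1/2}=\infty$, and the exponent $2$ cannot be increased. Finally, if $\|\xi^t\|=O(t^{-\gamma})$, then~\eqref{rec} gives $1/\Phi_{t+1}-1/\Phi_t\ge c''t^{2\gamma}$. Thus $\Phi_t=O(t^{-1-2\gamma})$, which forces $\gamma\le1/2$.
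\end{proof}

An error of size $\delta$ in the coefficients can make the roots complex, and it typically moves a root of multiplicity $m$ by about $\delta^{1/m}$. The limit of Algorithm~\ref{alg} never moves by more than $O(\delta^{1/2})$.

\begin{theorem}\label{noise}
Let $f$ satisfy Assumption~\ref{as}. There are $\delta_0,C>0$, depending only on $f$, with the following property. Let $\tilde a_0=1$ and $\|\tilde a-a\|=\delta\le\delta_0$. From every $x_1^0>\dots>x_n^0>0$, Algorithm~\ref{alg} applied to $\tilde a$ converges to a point $\tilde x$ such that
\[
\|E_{\tilde x}-A\|\le C\delta\qquad\text{and}\qquad\|\tilde x-r\|\le C\delta^{1/2}.
\]
Moreover, $|\tilde x_i-r_i|\le C\delta$ for every simple root $r_i$.
\end{theorem}

\begin{proof}
For small $\delta_0$, the vector $\tilde a$ is positive. By Theorem~\ref{global}, the limit $\tilde x$ exists, is sorted, and satisfies~\eqref{soc} for the coefficients $\tilde a$. By Lemma~\ref{basic}(i), it lies in a compact subset of the positive orthant that depends only on $f$. The conditions~\eqref{soc} are closed in the pair $(\tilde a,\tilde x)$, and for $\tilde a=a$ their only sorted solution is $r$, by Theorem~\ref{escape}. By compactness, if $\delta_0$ is small enough, every such limit lies in any prescribed neighborhood of $r$. We may thus use Lemma~\ref{local}.

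The objective function for $\tilde a$ is
\[
\tilde\Phi(x)=\Phi(x)-\sum_k(\tilde\alpha_k-\alpha_k)\log\beta_k(x)+\text{constant},
\]
and each $\log\beta_k$ is a smooth function of $s$. Since $\tilde x$ is stationary for $\tilde\Phi$,
\[
0=\partial_v\tilde\Phi(\tilde x)\ge c\|s(\tilde x)\|^2-C'\delta\|s(\tilde x)\| .
\]
Hence $\|s(\tilde x)\|=O(\delta)$, which implies the three bounds.
\end{proof}

In statistical terms, fix a Poisson binomial law with $n$ parameters in $(0,1)$, and run EM on $M$ independent samples. The empirical frequencies have an error of order $M^{-1/2}$ in probability. By Theorem~\ref{noise}, the limit of EM then has an error of order at most $M^{-1/2}$ on the law and $M^{-1/4}$ on the parameters. This holds simultaneously for all initial points with distinct entries. The exponent $1/4$ is familiar from mixtures with too many components~\cite{C95}.

\begin{remark}\label{complex}
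Under the half-plane assumption of~\cite{G18}, the polynomial $A$ is a product of linear and quadratic factors with nonnegative coefficients. That factorization problem can have spurious local minima. Let $B(z)=(1+z)^2(1+z/2)$ and, up to normalization, $A(z)=B(z)+\varepsilon B(-z)$. For small $\varepsilon>0$, the roots of $f$ have positive real parts, so $A$ is exactly the product of a linear and a quadratic factor with positive coefficients.

However, the pair of factors $1+z$ and $(1+z)(1+z/2)$ is a local minimizer of $\mathrm{KL}(A\|P)=\sum_k\big(A_k\log(A_k/P_k)-A_k+P_k\big)$, where $P$ is their product. Indeed, the derivative with respect to $P_k$ at $P=B$ is $-\varepsilon(-1)^k$, and $B(-1)=0$. Hence, near $B$,
\[
\mathrm{KL}(A\|P)-\mathrm{KL}(A\|B)\ge-\varepsilon P(-1)+\kappa\|P-B\|^2,
\]
with $\kappa>0$ independent of small $\varepsilon$. For nearby factors, $P=bE_x$ with $x$ real and close to $(1,1,\frac12)$. Then
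\[
P(-1)=b(1-x_3)(1-x_1)(1-x_2)\le\tfrac b4(1-x_3)(x_1+x_2-2)^2=O(\|P-B\|^2),
\]
where the last step uses Lemma~\ref{local} at $(1,1,\frac12)$. This proves the claim for small $\varepsilon$.
\end{remark}

\section{Numerical Example}\label{examp}

Take $f(z)=(z-1)(z-2)(z-3)$, which has the same real roots as the example in~\cite{G18}. Here $a=(1,6,11,6)$ and $r=(3,2,1)$. At $x^0=(4,2,1)$, we find
\[
p(x^0)=\Big(\frac{33}{7},\frac{109}{14},\frac{81}{7}\Big),\quad
q(x^0)=\Big(\frac{36}{7},\frac{59}{7},\frac{87}{7}\Big),\quad
x^1=\Big(\frac{11}{3},\frac{109}{59},\frac{27}{29}\Big).
\]
The first entry moves towards its root, as Theorem~\ref{escape} requires. The other two were exact and move away from theirs, so the errors of the individual entries need not decrease monotonically.

The point $x=\frac{23}{13}(1,1,1)$ is a spurious fixed point, which corresponds to the binomial law with the correct mean. At this point $\lambda_{ij}(x)=306/299$. A small gap between two entries therefore grows by about $2.3\%$ at each step.

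At $r$, the derivative of the update in the variables $\theta$ is $D^{-1}(D-K)$, where $K$ is the Hessian of $\Phi$, $D=\operatorname{diag}\big(\frac3{16},\frac29,\frac14\big)$, and
\[
D-K=\frac1{1584}\begin{pmatrix}207&-102&-105\\-102&232&-130\\-105&-130&235\end{pmatrix}.
\]
Its eigenvalues are $0$ and the two numbers $1-\mu$ such that $\mu^2-\frac5{99}\mu+\frac1{9504}=0$. The largest one is approximately $0.9978$, so each additional digit eventually costs about $1060$ steps.

\section{Discussion}

We have shown that the phenomenon observed in~\cite{G18} for a scalar iteration persists for the Lee--Seung updates of a nonconvex factorization problem. When the roots are real, these updates find the exact factorization from every initial point with distinct entries. The proof rests on two facts: the updates never merge two entries in finitely many steps, and every spurious fixed point has two equal entries that repel each other.

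Our assumption is stronger than that of~\cite{G18}, and Remark~\ref{complex} shows that quadratic factors create genuine traps. The updates are also slow. As root finders, they do not compete with methods such as that of~\cite{PT85}, which converges quadratically from almost every initial point when the roots are real. The interest of the result lies in what it says about multiplicative updates and EM.

The constants in Theorems~\ref{rate} and~\ref{noise} depend on $f$, and those in Theorem~\ref{rate} also depend on the initial point. We have not proved that $\Phi\le\varepsilon$ is reached in a number of steps polynomial in $n$ and $1/\varepsilon$. A quantitative version of Theorem~\ref{escape} would be a first step. It would also be interesting to know whether a real-rooted polynomial is still factorized globally when there are two nonnegative factors of arbitrary degrees, which is the setting of blind deconvolution.

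\end{document}
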